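\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newcommand{\Cl}{C_{\rm loc}}
\newcommand{\bi}{\mathbf{i}}

\begin{document}
\title{The Cost of Local Errors in Network Coding and Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, acyclic networks with one source, one terminal, and unit-capacity links are studied, where an adversary who knows the message may corrupt $\delta$ incoming links of every node. The cut-set value $\mu$ of such a network is the smallest max-flow left after deleting up to $2\delta$ incoming links of every node. First, for $\delta=1$, networks with $|E|$ links are constructed in which every code that corrects errors at each node has rate at most $1+o(1)$, although the capacity equals $\mu=|E|^{1-o(1)}$. This exponent is optimal. Next, other networks with $\delta=1$ are constructed in which no code at all has rate above $\mu/|E|^{1/200}$. Thus, the max-flow min-cut theorem of network error correction fails by a polynomial factor for local errors. Finally, $\delta$ side information errors per receiver are shown to multiply the broadcast rate of any index coding instance by at most $2\delta+1$, and this factor is tight. All results concern deterministic zero-error codes, which may be nonlinear and may use any finite alphabet.
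\end{abstract}

\section{Introduction}

The basic result of network coding is that a source can multicast at the rate of the minimum cut \cite{ACLY}. Yeung and Cai extended it to adversarial errors \cite{YC}. If all links have unit capacity and at most $\delta$ links of the whole network are corrupted, the capacity is the minimum cut minus $2\delta$. In other words, $\delta$ errors cost as much as $2\delta$ deleted links.

Less is known when the errors are restricted in other ways. Cut-set bounds need not be tight for unequal link capacities \cite{KHEA} or for one-shot codes against restricted adversaries \cite{BKR}, and nonlinear codes are needed against adversarial nodes \cite{KTT}. Multiple-unicast network coding reduces to single-unicast error correction \cite{HHLK}, but this reduction does not preserve asymptotic feasibility \cite{HLK}.

In index coding, a sender broadcasts to receivers that already know some of the messages \cite{BBJK}. Effros, El Rouayheb, and Langberg proved its equivalence with network coding \cite{EEL}. Kim and No introduced the index code with side information errors (ICSIE) \cite{ICSIE}, and a related model was treated in \cite{GN}. Kim and No then showed that the ICSIE corresponds to the network code with link errors (NCLE), in which every node corrects a bounded number of errors on its own incoming links \cite{KN}. Here the total number of errors grows with the network, as in the locally bounded fault model of \cite{Koo}.

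The equivalence was used in \cite{KN} to transfer a necessary condition. An ICSIE survives the deletion of $2\delta$ side information symbols per receiver \cite[Lemma~3]{KN}, and hence an NCLE survives the deletion of $2\delta$ links per node \cite[Theorem~4]{KN}. This bounds the rate of an NCLE by a cut-set value $\mu$, the local counterpart of the bound of Yeung and Cai. It was not determined how close either condition is to being sufficient.

In this paper, we answer this question for both problems. For networks with one source, one terminal, and $\delta=1$, we prove two separations.
\begin{enumerate}
\item There are networks whose capacity is $\mu=|E|^{1-o(1)}$, but in which every NCLE has rate at most $1+o(1)$ (Theorem~\ref{thm:local}). Correcting errors at every node can therefore lose almost the whole throughput.
\item There are networks in which every code has rate at most $\mu/|E|^{1/200}$, even if internal nodes are not required to correct anything (Theorem~\ref{thm:all}). We know of no earlier polynomial gap of this kind for a single source and a single terminal.
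\end{enumerate}
For index coding the answer is the opposite. Any index code, linear or not, can be made to tolerate $\delta$ side information errors at asymptotically $2\delta+1$ times its rate (Theorem~\ref{thm:index}). Throughout, codes are deterministic, decoding must always succeed, and rates are optimized over all finite alphabets.

Several ingredients are borrowed. The relay that sends a flag in Lemma~\ref{lem:circuit} is from \cite{HLK}. The connection between comparator circuits and submodular functions appears in \cite{RZ}, and products were used to amplify coding gaps in \cite{BKL}. The conditioning argument in Step 1 of Lemma~\ref{lem:attack} is a form of the pinning lemma \cite{Mon}, \cite{RT}.

Section~\ref{sec:pre} gives the definitions and two elementary bounds. The separations for networks are proved in Section~\ref{sec:gap}, and index codes are treated in Section~\ref{sec:index}. Section~\ref{sec:con} concludes the paper.

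\section{Preliminary}\label{sec:pre}

\subsection{Notations}

The following notations and standard facts are used.
\begin{enumerate}
\item $Z[n]=\{1,\ldots,n\}$ and $x^+=\max\{x,0\}$. The alphabet $\Sigma$ is any finite set of size $q\geq2$. Entropies are taken to the base $q$, and the distance between words is the Hamming distance.
\item For partitions $P$ and $Q$ of a finite probability space, $P\succeq Q$ means that $P$ refines $Q$. Their coarsest common refinement is $P\vee Q$, and their finest common coarsening, the common part of \cite{GK}, is $P\wedge Q$. Since $H(P\wedge Q)\leq I(P;Q)$,
\begin{equation}
H(P\vee Q)+H(P\wedge Q)\leq H(P)+H(Q).\label{eq:sub}
\end{equation}
\item If $Z_1,\ldots,Z_k$ are conditionally independent given $(X,W)$, then
\begin{equation}
I(X;Z_1,\ldots,Z_k|W)\leq\textstyle\sum_i I(X;Z_i|W).\label{eq:par}
\end{equation}
\item For $Y=(Y_1,Y_2,Y_3)$, let $Y_{-a}$ be the pair obtained by omitting $Y_a$. Han's inequality \cite{Han} states that $\sum_{a=1}^3H(Y_{-a}|W)\geq2H(Y|W)$.
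\end{enumerate}

\subsection{Network Codes With Link Errors}

A network $\mathbb{G}$ is a finite directed acyclic multigraph with a link set $E$, a source $s$, and a terminal $t$. Each link carries one symbol of $\Sigma$. The symbols leaving $s$ are functions of a message in a finite set $\mathcal{M}$. The symbols leaving any other node are functions of the word that the node receives. An \emph{error pattern} replaces the symbols on at most $\delta$ incoming links of each node by arbitrary symbols. Block codes are included by enlarging $\Sigma$, so that one error corrupts a link for the whole block.

\begin{definition}
Encoding functions and a decoding function at $t$ form a \emph{code} if $t$ recovers every message under every error pattern. A code is an \emph{NCLE} if, in addition, the outputs of each node are unchanged whenever its error-free received word is altered in at most $\delta$ positions. The rate is $\log_q|\mathcal{M}|$. The capacities $C$ and $\Cl$ are the suprema, over all alphabets, of the rates of codes and of NCLEs, respectively.
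\end{definition}

For $\Sigma=\mathbb{F}_q$ and $\mathcal{M}=\mathbb{F}_q^k$, this is the NCLE of \cite{KN} with an error-free source. Clearly $\Cl\leq C$.

\begin{definition}
Let $d_S(v)$ be the number of links from a node set $S$ to a node $v$. The \emph{cut-set value} is
\begin{equation}
\mu=\min_{S:\,s\in S,\ t\notin S}\ \sum_{v\notin S}\big(d_S(v)-2\delta\big)^+.\label{eq:mu}
\end{equation}
\end{definition}

By the max-flow min-cut theorem, $\mu$ is the smallest max-flow left after deleting at most $2\delta$ incoming links of each node. The next observation is used repeatedly.

\begin{observation}\label{ob:merge}
If two words differ in at most $2\delta$ positions, some word is within distance $\delta$ of both.
\end{observation}

\begin{proposition}\label{prop:basic}
Let $D\geq1$ be the length of a longest path and let $R=\sum_{j=1}^D(2\delta+1)^j$. Then $\lceil\mu/R\rceil\leq\Cl\leq\mu$.
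\end{proposition}
\begin{IEEEproof}
The upper bound is \cite[Theorem~4]{KN}. Indeed, delete at most $2\delta$ incoming links of each node. By Observation~\ref{ob:merge}, the outputs of a node in an NCLE are determined by the error-free symbols on its remaining links. Thus, we have an error-free code for the remaining network.

For the lower bound, form a \emph{core} by choosing $2\delta+1$ incoming links of $t$, and then $2\delta+1$ incoming links of each node other than $s$ that is the tail of a chosen link. A core has at most $R$ links and carries one symbol by majority decoding at its nodes. Take a maximal family of link-disjoint cores, say $k$ of them. Then $\Cl\geq k$.

Remove the links of these cores. Build $S$ from $\{s\}$ by repeatedly adding a node with at least $2\delta+1$ remaining links from $S$. By maximality, $t\notin S$. The sum in (\ref{eq:mu}) is at most the number of removed links, and thus $\mu\leq kR$.
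\end{IEEEproof}

In particular, $\Cl\geq1$ whenever $\mu\geq1$, so that $\mu/\Cl$ never exceeds $|E|$.

\subsection{Index Codes With Side Information Errors}

An index coding instance $\mathcal{G}$ has a message vector $x\in\Sigma^n$ and $m$ receivers. Receiver $i$ wants $x_{f(i)}$ and holds $x_{\mathcal{X}_i}$ as side information, where $f(i)\notin\mathcal{X}_i\subseteq Z[n]$. Several receivers may want the same message.

\begin{definition}
A function $F:\Sigma^n\to\mathcal{Y}$ is a \emph{$\delta$-ICSIE} if each receiver $i$ can recover $x_{f(i)}$ from $F(x)$ and any word within distance $\delta$ of $x_{\mathcal{X}_i}$. The \emph{broadcast rate} $\beta_\delta(\mathcal{G})$ is the infimum of $\log_q|\mathcal{Y}|$ over all alphabets and all such functions.
\end{definition}

Thus, $\beta_0(\mathcal{G})$ is the conventional broadcast rate.

\section{Gaps Between the Cut-Set Value and the Capacities}\label{sec:gap}

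In this section, $\delta=1$. We first describe the building block of both constructions. We then treat NCLEs, and finally arbitrary codes.

\subsection{Relay Networks}

A \emph{relay network} has two kinds of nodes, hubs and relays, where $s$ and $t$ are hubs. A relay $(u_1,u_2,u_3)\to v$ has one incoming link from each of the hubs $u_1,u_2,u_3$, which need not be distinct, and three parallel links to the hub $v$. There are no other links, so each relay accounts for six links. The relay \emph{crosses} a set $S$ of hubs if $u_1,u_2,u_3\in S$ and $v\notin S$.

\begin{lemma}\label{lem:cut}
In a relay network, $\mu$ is the minimum number of relays crossing a set of hubs that contains $s$ but not $t$.
\end{lemma}
\begin{IEEEproof}
Fix the hubs of the set $S$ in (\ref{eq:mu}). If each relay is placed on the side of its head, the sum equals the number of crossing relays. No placement gives less. A crossing relay outside $S$ contributes $1$, and a hub outside $S$ that is fed by $j\geq1$ relays in $S$ contributes $3j-2\geq j$.
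\end{IEEEproof}

\subsection{Gap for Network Codes With Link Errors}

Let $\phi$ be a circuit with inputs $Z[n]$, AND and OR gates of fan-in two, and no constants. Gates with no path to the output are discarded. For an input or gate $g$, let $J(g)$ be the set of inputs having a path to $g$, and let $w(g)=|J(g)|$. The relay network $\mathbb{G}_\phi$ has a source and one hub for each input and each gate. The output gate is the terminal, and the relays are as follows:
\begin{enumerate}
\item For an input $i$, there is one relay $(s,s,s)\to i$.
\item For $g=g_1\vee g_2$, there are $w(g)$ relays $(g_1,g_1,g_1)\to g$ and $w(g)$ relays $(g_2,g_2,g_2)\to g$.
\item For $g=g_1\wedge g_2$, there are $2w(g)$ relays $(g_1,g_1,g_2)\to g$.
\end{enumerate}

A set $K\subseteq Z[n]$ \emph{blocks} $g$ if $g$ has value $0$ when the inputs in $K$ are $0$ and the others are $1$. Let $\tau(\phi)$ be the minimum size of a set that blocks the output.

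\begin{lemma}\label{lem:circuit}
The network $\mathbb{G}_\phi$ satisfies $C=\mu=\tau(\phi)$.
\end{lemma}
\begin{IEEEproof}
Write $\tau=\tau(\phi)$, and let $K$ be a set of size $\tau$ that blocks the output.

$\mu=\tau$: Take $s$ together with all hubs not blocked by $K$. Only the relays into the inputs in $K$ cross this set, so $\mu\leq\tau$. Conversely, let $S$ be a set of hubs as in Lemma~\ref{lem:cut}. Call a hub $g$ \emph{paid} if a relay into it crosses $S$. In that case at least $w(g)$ relays into $g$ do so. Hence the union $K'$ of $J(g)$ over the paid hubs is no larger than the number of crossing relays.

By induction, $K'$ blocks every $g\notin S$. This is clear if $g$ is paid. Otherwise $g$ is an OR gate with both arguments outside $S$, or an AND gate with an argument outside $S$. Thus $|K'|\geq\tau$.

$C\leq\tau$: If $|\mathcal{M}|>q^\tau$, two messages give the same symbol on the first incoming link of the relay into $i$, for all $i\in K$. Run the network on both messages. In topological order, we choose errors so that every hub blocked by $K$ receives the same word in the two runs. Each relay into such a hub has an incoming link on which the runs agree, namely its first link from $s$ or a link from a blocked hub. By Observation~\ref{ob:merge}, one error in each run makes its received words equal. Finally, $t$ cannot distinguish the messages.

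$C\geq\tau$: Let $2^\ell\geq n$. The source encodes $\tau$ symbols of $\mathbb{F}_{2^\ell}$ into a Reed--Solomon codeword $(y_1,\ldots,y_n)$. Each hub $g$ will hold a \emph{record}. This is a vector indexed by $J(g)$ whose $i$th entry is $y_i$ or an erasure, and whose unerased positions block $g$. Entries are represented in $\mathbb{F}_{2^{\ell+1}}$, and $\Sigma=\{1,2\}\times\mathbb{F}_{2^{\ell+1}}$. Each relay repeats its output on its three outgoing links, so hubs learn these outputs by majority decoding.

The relays of types 1) and 2) also use majority decoding. In this way input $i$ obtains $y_i$, and an OR gate obtains the records of both arguments and merges them.

For $g=g_1\wedge g_2$, each argument pads its record with erasures to length $w(g)$ and encodes it by a $[2w(g),w(g)]$ Reed--Solomon code. The $j$th relay is sent the $j$th symbol of $g_1$ twice and that of $g_2$ once. If the two copies agree, they are correct, and the relay forwards their value with flag $1$. Otherwise the third symbol is correct, and the relay forwards it with flag $2$. At least $w(g)$ relays use the same flag. Hence $g$ recovers the record of one argument, whose unerased positions also block $g$.

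The terminal obtains at least $\tau$ of the symbols $y_i$ and decodes. The rate $\tau\ell/(\ell+2)$ tends to $\tau$.
\end{IEEEproof}

The flags depend on the errors, so this code is not an NCLE. An NCLE is limited by the value of the same circuit on partitions. Give $\mathcal{M}$ the uniform distribution, and interpret OR as $\vee$ and AND as $\wedge$.

\begin{lemma}\label{lem:lattice}
For every NCLE on $\mathbb{G}_\phi$, there are partitions $P_1,\ldots,P_n$ of $\mathcal{M}$ with $H(P_i)\leq1$ such that the rate equals $H(\phi(P_1,\ldots,P_n))$.
\end{lemma}
\begin{IEEEproof}
Consider error-free runs. Let $P_i$ be the partition given by the symbol on the first incoming link of the relay into $i$. Let $P_g$ be the resulting value of a gate $g$. By Observation~\ref{ob:merge} and the definition of an NCLE, the outputs of a relay are determined by any one of its incoming symbols.

By induction, the word received by $g$ is therefore constant on the blocks of $P_g$. In particular, at $g=g_1\wedge g_2$ it is constant on the blocks of both $P_{g_1}$ and $P_{g_2}$, and hence on those of $P_{g_1}\wedge P_{g_2}$. Since $t$ recovers the message, all blocks of $P_t$ are singletons.
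\end{IEEEproof}

We now need a circuit that is hard to block but loses entropy on partitions. Insertion sort has both properties.

\begin{lemma}\label{lem:sort}
For $b\geq2$ and $r\in Z[b]$, there is a circuit $\sigma_{b,r}$ with $b$ inputs and at most $b(b-1)$ gates such that:
\begin{enumerate}
\item On Boolean inputs, its value is $1$ if and only if at least $r$ inputs are $1$.
\item On partitions, $H(\sigma_{b,r}(P_1,\ldots,P_b))\leq\frac1r\sum_{i=1}^bH(P_i)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
To insert an element $R_0$ into a chain $Q_1\succeq\cdots\succeq Q_j$, compute
\[
Q_i'=Q_i\vee R_{i-1},\qquad R_i=Q_i\wedge R_{i-1}\qquad(i=1,\ldots,j),
\]
and put $Q_{j+1}'=R_j$. In any lattice, $Q_i'\succeq Q_i\succeq Q_{i+1}'$, so the result is again a chain. Start with the first input and insert the others one at a time. Let the output be the $r$th element of the final chain $Q_1\succeq\cdots\succeq Q_b$.

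Each step replaces two elements by their join and their meet. This preserves the number of ones among Boolean values, which proves 1). By (\ref{eq:sub}), it does not increase the sum of the entropies. Therefore, $rH(Q_r)\leq\sum_iH(Q_i)\leq\sum_iH(P_i)$.
\end{IEEEproof}

\begin{theorem}\label{thm:local}
For every $\epsilon>0$, there are arbitrarily large networks with one source, one terminal, unit-capacity links, and $\delta=1$ such that
\[
\Cl\leq1+\epsilon\qquad\text{and}\qquad C=\mu\geq|E|^{1-\epsilon}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\phi$ be a complete $b$-ary tree of height $L$, with distinct inputs at its $b^L$ leaves and a copy of $\sigma_{b,r}$ at each internal vertex. A copy is blocked exactly when at least $b-r+1$ of its subtrees are blocked. By Lemmas~\ref{lem:circuit}--\ref{lem:sort},
\begin{equation}
C=\mu=(b-r+1)^L,\qquad\Cl\leq(b/r)^L.\label{eq:tree}
\end{equation}
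There are $b^{L-j}$ copies at height $j$, and their gates have $w(g)\leq b^j$. Thus,
\[
|E|\leq6b^L+12L\,b(b-1)\,b^L\leq12L\,b^{L+2}.
\]
For $L\geq2$, choose $b=L^22^L$ and $r=b-2^L$. Then $\Cl\leq(1-L^{-2})^{-L}\leq L/(L-1)$, while $\log_2\mu\geq L^2$ and $\log_2|E|\leq L^2+O(L\log L)$. Every sufficiently large $L$ gives the claim.
\end{IEEEproof}

\begin{example}
For $b=3$, $r=2$, and $L=1$, the circuit is the majority of three inputs, and (\ref{eq:tree}) gives $\Cl\leq3/2$ and $C=2$. With $L$ levels, the network has depth $O(L)$ and $\mu/\Cl\geq(4/3)^L$. Hence the exponential dependence on the depth in Proposition~\ref{prop:basic} is necessary.
\end{example}

Lemma~\ref{lem:circuit} also has a computational consequence.

\begin{corollary}
For $\delta=1$ and every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $C$ or $\mu$ within a factor $2^{(\log_2|E|)^{1-\epsilon}}$.
\end{corollary}
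\begin{IEEEproof}
For a monotone formula of size $N$, it is NP-hard to approximate the least number of ones in a satisfying assignment within $2^{(\log_2N)^{1-\epsilon/2}}$ \cite{DS}. Exchanging AND and OR gives a circuit $\phi$ for which this number is $\tau(\phi)$. The network $\mathbb{G}_\phi$ has $O(N^2)$ links.
\end{IEEEproof}

\subsection{Gap for Arbitrary Codes}

Lemma~\ref{lem:circuit} might suggest that $\mu$ is always achievable once internal nodes may forward uncorrected symbols. We show that it is not. A relay whose three inputs are nearly independent cannot tell which one has been forged. The construction below prevents the source from correlating all the triples of inputs that may matter.

Fix $b=1200$. Partition $\mathbb{Z}_b^3$ into the $b^2$ cosets $\Lambda_1,\ldots,\Lambda_{b^2}$ of the subgroup generated by $(1,1,1)$. Each coset has $b$ triples, any two of which differ in every coordinate.

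Let $\mathbb{H}_0$ consist of one relay $(s,s,s)\to t$. For $L\geq1$, the relay network $\mathbb{H}_L$ has the following parts. Here a \emph{copy from $u$ to $v$} is a new copy of $\mathbb{H}_{L-1}$ whose source and terminal are identified with the hubs $u$ and $v$.
\begin{enumerate}
\item For $a\in Z[3]$ and $i\in\mathbb{Z}_b$, there is a copy from $s$ to a hub $x_{a,i}$.
\item For $\bi=(i_1,i_2,i_3)\in\mathbb{Z}_b^3$, there are $b^{L-1}$ relays $(x_{1,i_1},x_{2,i_2},x_{3,i_3})\to y_\bi$.
\item For $k\in Z[b^2]$ and $\bi\in\Lambda_k$, there is a copy from $y_\bi$ to a hub $z_k$.
\item Let $u_1=z_1$. For $2\leq k\leq b^2$, there are $b^L$ relays $(u_{k-1},u_{k-1},z_k)\to u_k$.
\item There are $b$ copies from $u=u_{b^2}$ to $t$.
\end{enumerate}

\begin{lemma}\label{lem:size}
The network $\mathbb{H}_L$ satisfies $\mu\geq b^L$ and $|E|\leq24\cdot2^{31L}$.
\end{lemma}
\begin{IEEEproof}
We use Lemma~\ref{lem:cut} and induction, the case $L=0$ being clear. Let $S$ contain $s$ but not $t$. A copy from a hub in $S$ to a hub outside $S$ contains at least $b^{L-1}$ crossing relays. If $u\in S$, part 5) thus contains $b^L$ of them. If $u\notin S$ and all $z_k$ are in $S$, the $b^L$ relays into the first $u_k\notin S$ cross.

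Otherwise, some $z_k$ is outside $S$. Let $\bi\in\Lambda_k$. If $y_\bi\in S$, we find $b^{L-1}$ crossing relays in part 3). If $y_\bi\notin S$, we find them in part 2) when all three hubs $x_{a,i_a}$ are in $S$, and in part 1) when one is not. These relays are distinct for the $b$ triples of $\Lambda_k$. Hence $\mu\geq b^L$.

With $A=b^3+4b<2^{31}$, the number of relays satisfies $N_L\leq AN_{L-1}+2b^{L+2}$. Therefore, $N_L/A^L\leq1+2\sum_{j\geq1}b^{2-2j}<4$.
\end{IEEEproof}

An \emph{attack} is a random error pattern that alters at most one incoming link of each relay and no other link. Attacks on different copies can be combined even when the copies share hubs.

\begin{lemma}\label{lem:attack}
Fix arbitrary encoding functions on $\mathbb{H}_L$, and let the symbols leaving the source be functions of a finite random variable $X$. There is an attack, depending on $X$, under which the word $Z$ received by the terminal satisfies
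\[
I(X;Z)\leq\kappa_L:=3\,(53b/60)^L.
\]
\end{lemma}
\begin{IEEEproof}
For $L=0$, the word $Z$ has three symbols. Let $L\geq1$ and $\kappa=\kappa_{L-1}$.

\emph{Step 1) Finding nearly independent triples.} Attack the copies in part 1) independently, using the induction hypothesis. The words $Y_{a,i}$ received by the hubs $x_{a,i}$ are conditionally independent given $X$, and $I(X;Y_{a,i})\leq\kappa$. For a triple $\bi$, write $Y_a=Y_{a,i_a}$ and $Y_\bi=(Y_1,Y_2,Y_3)$. For a subfamily $W$ of the $3b$ words, define
\[
T_\bi(W)=\sum_aH(Y_a|W)-H(Y_\bi|W)=\sum_aI(X;Y_a|W)-I(X;Y_\bi|W).
\]
The second equality holds by conditional independence. The quantity $I(X;Y_a|W)$ is zero if $Y_a$ belongs to $W$, and equals $H(Y_a|W)-H(Y_a|X)$ otherwise. Hence it does not increase when $W$ grows.

Let $W_j$ consist of the words of $j$ independent uniform triples, and let $\bi$ be a further independent uniform triple. Put $\alpha_j=\mathbb{E}\sum_aI(X;Y_a|W_j)$, where $\mathbb{E}$ averages over these indices. Then $0\leq\alpha_j\leq3\kappa$. By the chain rule,
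\[
I(X;Y_\bi|W_j)=\sum_aI(X;Y_a|W_j,Y_1,\ldots,Y_{a-1}).
\]
In the $a$th term, complete $i_1,\ldots,i_{a-1}$ to a triple with fresh uniform indices and condition on its three words. This does not increase the term, and the completed triple is uniform and independent of $i_a$. It follows that $\mathbb{E}\,T_\bi(W_j)\leq\alpha_j-\alpha_{j+1}$.

Also, $I(X;W_j)\leq3j\kappa$ by (\ref{eq:par}). Therefore,
\[
\frac1{40}\sum_{j=0}^{39}\mathbb{E}\Big[I(X;W_j)+\frac{2b}3T_\bi(W_j)\Big]\leq58.5\kappa+60\kappa\leq\frac{b\kappa}{10}.
\]
A uniform triple is a uniform member of a uniform coset. Thus, we can fix a subfamily $W$ and an index $k$ such that
\begin{equation}
I(X;W)+\frac23\sum_{\bi\in\Lambda_k}T_\bi(W)\leq\frac{b\kappa}{10}.\label{eq:pin}
\end{equation}

\emph{Step 2) Forging one word of each triple.} Let $\bi\in\Lambda_k$. If there are no errors in part 2), the symbols leaving $y_\bi$ are functions of $Y_\bi$. For each value of $W$, apply the induction hypothesis to the copy from $y_\bi$ to $z_k$, with the conditional law of $Y_\bi$ as its input law. This gives an attack depending on $(Y_\bi,W)$ whose output $Z^*$ satisfies $I(Y_\bi;Z^*|W)\leq\kappa$. By Han's inequality,
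\[
\sum_aI(Y_{-a};Z^*|W)\leq2\sum_aH(Y_a|W)-2H(Y_\bi|Z^*,W)\leq2\big(T_\bi(W)+\kappa\big).
\]
Fix an index $a$ for which the term on the left is smallest.

The adversary draws a fresh word $\tilde Y_a$ from the conditional law of $Y_a$ given $(Y_{-a},W)$. At each relay into $y_\bi$, it replaces the symbol from $x_{a,i_a}$ by the symbol that this hub would send on receiving $\tilde Y_a$. It then applies the above attack to the copy, using the forged triple in place of $Y_\bi$. Let $Z_\bi$ be the output of the copy. The variables $(Y_{-a},W,Z_\bi)$ have the same law as $(Y_{-a},W,Z^*)$, and $X\to(Y_{-a},W)\to Z_\bi$ is a Markov chain. Hence,
\[
I(X;Z_\bi|W)\leq\tfrac23\big(T_\bi(W)+\kappa\big).
\]

Do this with independent randomness for all $\bi\in\Lambda_k$, and make no other errors in parts 2) and 3). The triples of $\Lambda_k$ involve disjoint sets of hubs, so the $Z_\bi$ are conditionally independent given $(X,W)$. Let $V=(Z_\bi)_{\bi\in\Lambda_k}$ be the word received by $z_k$. From (\ref{eq:par}) and (\ref{eq:pin}),
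\begin{equation}
I(X;V)\leq I(X;W)+\sum_{\bi\in\Lambda_k}I(X;Z_\bi|W)\leq\frac{23}{30}\,b\kappa.\label{eq:V}
\end{equation}

\emph{Step 3) Merging two runs.} Let $\Omega$ describe the run in parts 1)--3), including $X$ and all errors. The adversary draws a conditionally independent copy $\Omega'$ of $\Omega$ given $V$. It also draws an independent uniform $\theta\in\{1,2\}$, and sets $\Omega_\theta=\Omega$ and $\Omega_{3-\theta}=\Omega'$. Since $(\Omega,\Omega')$ is exchangeable, $(\Omega_1,\Omega_2)$ is independent of $\theta$. The inputs $X_1,X_2$ of the two runs satisfy
\begin{equation}
I(X_1;X_2)\leq I(X;V).\label{eq:pair}
\end{equation}

The hub $z_k$ receives the same word in both runs. Extend the runs through part 4), with no errors at the relays into $u_j$ for $j<k$. For each later layer in turn, every relay has an incoming link on which the runs agree. This link comes from $z_k$ if $j=k$ and from $u_{j-1}$ if $j>k$. By Observation~\ref{ob:merge}, one error in each run, chosen by a fixed rule, makes the relay's received words equal.

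Thus, $u$ receives the same word $U$ in both runs, and $U$ is a function of $(\Omega_1,\Omega_2)$. In the actual network, the adversary makes the errors of run $\theta$.

\emph{Step 4) Passing through the bottleneck.} Attack the $b$ copies in part 5) independently, applying the induction hypothesis with input $U$. By (\ref{eq:par}), $I(X_1,X_2;Z)\leq I(U;Z)\leq b\kappa$. Now $X=X_\theta$, and $\theta$ is independent both of $X$ and of $(X_1,X_2,Z)$. Using (\ref{eq:V}) and (\ref{eq:pair}),
\begin{align*}
I(X;Z)&\leq I(X;Z|\theta)=\tfrac12\big(I(X_1;Z)+I(X_2;Z)\big)\\
&\leq\tfrac12\big(I(X_1,X_2;Z)+I(X_1;X_2)\big)\leq\tfrac{53}{60}\,b\kappa=\kappa_L.
\end{align*}
\end{IEEEproof}

\begin{theorem}\label{thm:all}
There are arbitrarily large networks with one source, one terminal, unit-capacity links, and $\delta=1$ such that
\[
1\leq C\leq\mu/|E|^{1/200}.
\]
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:attack} to a code on $\mathbb{H}_L$, with $X$ uniform on $\mathcal{M}$. The terminal always recovers $X$, so the rate is $H(X)=I(X;Z)\leq\kappa_L$. By Proposition~\ref{prop:basic}, $C\geq1$. Since $(60/53)^6>2$, Lemma~\ref{lem:size} gives
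\[
\mu/C\geq\tfrac13(60/53)^L\geq\tfrac13\,2^{L/6}.
\]
As $1/6>31/200$, this exceeds $|E|^{1/200}$ for all large $L$.
\end{IEEEproof}

\begin{remark}
Lemma~\ref{lem:attack} bounds a mutual information. By Fano's inequality, the bound $\kappa_L$ therefore remains valid asymptotically if, as $q\to\infty$, decoding is allowed to fail on a vanishing fraction of the messages.
\end{remark}

\section{Cost of Side Information Errors}\label{sec:index}

In this section, we show that the broadcast rate has no such gap for fixed $\delta$. Repeating a codeword does not help against side information errors. Instead, we send the codewords of $2\delta+1$ independently relabeled versions of the messages.

\begin{theorem}\label{thm:index}
For every index coding instance $\mathcal{G}$ and every integer $\delta\geq0$,
\[
\beta_0(\mathcal{G})\leq\beta_\delta(\mathcal{G})\leq(2\delta+1)\,\beta_0(\mathcal{G}).
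\]
For each $n\geq2\delta+1$, the upper bound is attained by an instance with $n$ messages.
\end{theorem}
\begin{IEEEproof}
The first inequality is clear. Let $F:\Sigma^n\to\mathcal{Y}$ be a $0$-ICSIE with decoding functions $D_i$, extended arbitrarily to all arguments. Put $r=2\delta+1$ and $B=m2^n$.

A \emph{key} consists of permutations $\pi_k^j$ of $\Sigma$ and functions $h_k:\Sigma\to Z[2B]$, for $j\in Z[r]$ and $k\in Z[n]$. Let $\pi^j$ act on words coordinatewise. Fix $x\in\Sigma^n$. A \emph{false claim} is a triple $(i,a,u)$, where $i$ is a receiver, $a\in\Sigma\setminus\{x_{f(i)}\}$, and $u$ is within distance $2\delta$ of $x_{\mathcal{X}_i}$. There are at most $B(q-1)^r$ false claims. A claim \emph{survives} if
\begin{equation}
D_i\big(F(\pi^jx),\pi^ju\big)=\pi^j_{f(i)}(a)\ \text{ for all }j\in Z[r],
\qquad h_{f(i)}(a)=h_{f(i)}(x_{f(i)}).\label{eq:survive}
\end{equation}

Choose the key uniformly at random. Condition on the permutations $\pi^j_k$ with $k\neq f(i)$ and on the values $\pi^j_{f(i)}(x_{f(i)})$. Since $f(i)\notin\mathcal{X}_i$, this fixes the $r$ decoder outputs in (\ref{eq:survive}). The values $\pi^j_{f(i)}(a)$ remain independent, and each is uniform on $q-1$ symbols. Thus, a false claim survives with probability at most $(q-1)^{-r}/(2B)$. With probability at least $1/2$ none survives, and we then call the key \emph{good} for $x$.

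Take $J=\lfloor n\log_2q\rfloor+1$ independent keys. Since $q^n2^{-J}<1$, there is a fixed list of $J$ keys that contains a good key for every $x$. The sender transmits the index of such a key, the $r$ codewords $F(\pi^jx)$, and the $n$ values $h_k(x_k)$.

Receiver $i$ looks for a pair $(a,u)$ satisfying (\ref{eq:survive}), with $u$ within distance $\delta$ of its erroneous side information. The true pair qualifies. Any pair that qualifies has $u$ within distance $2\delta$ of $x_{\mathcal{X}_i}$, and hence $a=x_{f(i)}$ because the key is good.

We have obtained a $\delta$-ICSIE with at most $J(2B)^n|\mathcal{Y}|^r$ codewords. Apply this to the $\ell$-fold product of $F$, over the alphabet $\Sigma^\ell$. The factor $J(2B)^n$ is then $O(\ell)$, so the rate tends to $r\log_q|\mathcal{Y}|$.

For tightness, let each of $n\geq2\delta+1$ receivers want its own message and know all the others. Then $\beta_0=1$. By Observation~\ref{ob:merge}, two distinct vectors that differ only within a fixed set of $2\delta+1$ positions need different codewords in a $\delta$-ICSIE. Hence $\beta_\delta\geq2\delta+1$.
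\end{IEEEproof}

\begin{remark}
Deleting side information cannot decrease $\beta_0$. The deletion bound of \cite[Lemma~3]{KN}, read for broadcast rates, is therefore always within a factor $2\delta+1$ of $\beta_\delta$. This is consistent with Theorem~\ref{thm:local}. Under the equivalence of \cite{KN}, the rate of an NCLE becomes the number of transmissions that the index code saves, and a constant factor in the codelength does not control that number.
\end{remark}

\section{Conclusions}\label{sec:con}

In this paper, the cost of local errors was compared with the cost of deleting twice as many symbols. For the broadcast rate of index coding, the two differ by at most a factor $2\delta+1$. For networks with one error per node, the cut-set value can exceed the rate of every NCLE by a factor $|E|^{1-o(1)}$, and the rate of every code by a factor $|E|^{1/200}$.

The first exponent is optimal. The second was not optimized, and we do not know whether the gap for arbitrary codes can also be $|E|^{1-o(1)}$. Our hardness corollary concerns $C$ and $\mu$, and it leaves open the complexity of approximating $\Cl$.

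\end{document}
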